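# Exact Limits of Smoothing-based Stationarity Measures for Nonconvex Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strongest stationarity condition that vanishing smoothed gradients can certify. Call a point *homotopically stationary* for a Lipschitz function $F$ if the weak slope of $F$ or of $-F$ vanishes there. Every smoothing of $F$ has asymptotically vanishing gradients at each such point. We prove the converse for every Lipschitz function on $\mathbb R^d$, $d\neq5$, that is semialgebraic or, more generally, definable in an o-minimal structure: a single smoothing, consistent with $\nabla F$ wherever $F$ is smooth, has asymptotically vanishing gradients at these points and nowhere else. No subdifferential regularity is assumed. On compact sets, the other Clarke stationary points can be removed while keeping the usual approximation error $O(\mu)$ and gradient Lipschitz constant $O(1/\mu)$. As applications, we obtain a formula for the intersection of the gradient limit sets of all smoothings, and a necessary and sufficient condition for some smoothing-based measure to characterize Fréchet stationarity. We also show that the main theorem is false for $d=5$, and that removability of a stationary point is undecidable.

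**Keywords:** stationarity measure, smoothing, gradient consistency, weak slope, derivate container, o-minimal structure, h-cobordism

**MSC Classification:** 49J52, 90C26, 58E05, 57R80, 03C64

## 1 Introduction

A smoothing method replaces a nonsmooth cost function $F$ on $\mathcal X=\mathbb R^d$ by smooth approximations, and uses their gradients as a stationarity measure. Its convergence guarantee depends on what the vanishing of this measure says about $F$.

Kume and Yamada [1, Thm. 3.16] recently answered this question for regular problems. They proved that a point is Fréchet stationary for $F+\phi$ exactly when a gradient mapping-type measure $\mathcal M_{\gamma_n}^{F^{\langle\mu_n\rangle},\phi}(x_n)$ vanishes along some sequence converging to that point. For $\phi=0$, their measure is $\|\nabla F^{\langle\mu_n\rangle}(x_n)\|$. They assume that $F$ is lower regular and that the limits of the smoothed gradients form exactly the limiting subdifferential $\partial_{\rm L}F$ [1, Def. 3.5(e)]. Both assumptions fail at a concave kink, and such kinks occur in capped losses and ReLU networks.

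To discuss general functions, we call $\mathbf F=(F_n)_{n=1}^\infty$ a *smoothing sequence* of $F$ if each $F_n$ is $C^1$ and $F_n\to F$ locally uniformly. We set

$$
D_{\mathbf F}(\bar x):=\bigcup_{x_n\to\bar x}\operatorname*{Lim\,sup}_{n\to\infty}\nabla F_n(x_n),
\qquad
Z(\mathbf F):=\{\bar x\mid 0\in D_{\mathbf F}(\bar x)\}.
$$

Thus $Z(\mathbf F)$ is the set of points that pass the asymptotic stationarity test. The sets $D_{\mathbf F}(\bar x)$ underlie Warga's derivate containers [2] and the notion of gradient consistency [3, 4]. Every smoothing sequence satisfies

$$
\partial_{\rm L}F(\bar x)\cup\bigl(-\partial_{\rm L}(-F)(\bar x)\bigr)\subset D_{\mathbf F}(\bar x)
$$

(see [5, Sect. 2.5.2]), whereas mollification gives $D_{\mathbf F}(\bar x)\subset\partial_{\rm C}F(\bar x)$, the Clarke subdifferential [6, Thm. 9.67]. Neither bound describes what the best smoothing achieves (see Example 3.5).

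In this paper, we determine how small $Z(\mathbf F)$ can be made.

**Assumption 1.1 (Standing assumption).** The function $F:\mathcal X\to\mathbb R$ is $L$-Lipschitz continuous.

**Assumption 1.2 (Definability).** The function $F$ is definable in an o-minimal expansion of the real field.

Assumption 1.2 covers semialgebraic functions, as well as finite compositions of these with exponentials and logarithms. It is imposed only where stated.

Let $\operatorname{Stat}_{\rm H}(F)$ be the set of homotopically stationary points (Definition 2.2). Our contributions are the following.

1. Under Assumption 1.2 and for $d\ne5$, there is a smoothing sequence with $Z(\mathbf F)=\operatorname{Stat}_{\rm H}(F)$ (Theorem 4.1). This is optimal, since every smoothing sequence satisfies $Z(\mathbf F)\supset\operatorname{Stat}_{\rm H}(F)$ (Theorem 3.2). The Clarke stationary points that are removed need not be isolated.
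2. Under the same hypotheses, we compute $\bigcap_{\mathbf F}D_{\mathbf F}(\bar x)$. We also give, for $\phi=0$, the exact condition under which some smoothing sequence yields the characterization in [1, Thm. 3.16] (Corollary 5.1).
3. Whether a stationary point can be removed is undecidable, even for piecewise linear functions (Corollary 5.3).
4. Theorem 4.1 fails for a semialgebraic function on $\mathbb R^5$ (Theorem 5.5).

The weak slope comes from metric critical point theory [7, 8], and Theorem 3.2 is a stability statement of a kind familiar there. The substance of this paper is its converse. Limits of gradients were studied by Czarnecki and Rifford [9], and by Vichery [10] through a homological subdifferential. Remark 5.4 shows that local homology does not suffice for our question. Schechtman [11] proved that gradient limits of definable families obey a chain rule, and Lemma 4.3 is a version of his result.

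The use of the h-cobordism theorem near one isolated critical point, as in Lemma 4.2, follows King [12]; see also [13] for related phenomena in piecewise linear Morse theory. Such a local argument does not treat nonisolated stationary points, and it gives no gradient bound that is uniform in $n$. We obtain both from one periodic perturbation that isolates the stationary points of all blow-up limits of $F$ simultaneously.

Section 2 introduces homotopical stationarity. Section 3 treats the stationary points that persist, and Section 4 removes the others. Section 5 contains the applications and the five-dimensional counterexample, and Section 6 discusses what remains open. Appendix A states the facts that we use from o-minimal geometry and differential topology.

**Notation.** The open ball, closed ball and sphere are denoted by $B(z,r)$, $\bar B(z,r)$ and $S(z,r)$. The symbol $\operatorname{Lim\,sup}$ denotes the set of cluster points. We fix a smooth probability density $\rho$ supported in $\bar B(0,1)$ and put $\rho_\varepsilon:=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. The gradient of a function $u$ on a sphere is $\nabla_Su$. Contractible spaces are nonempty. The closed set $\Sigma$ consists of the points having no neighborhood on which $F$ is $C^1$.

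## 2 Preliminaries on nonsmooth analysis

A point is F-stationary, L-stationary or Clarke stationary if the Fréchet, limiting or Clarke subdifferential, respectively, contains $0$ there [6]. We use two standard properties of a locally Lipschitz function $G$.

- If $x_n\to x$ and $\varepsilon_n\searrow0$, then every cluster point of $\nabla(G*\rho_{\varepsilon_n})(x_n)$ belongs to $\partial_{\rm C}G(x)$.
- If $G$ is, near $x$, a continuous selection of finitely many $C^1$ functions, then $\partial_{\rm C}G(x)$ lies in the convex hull of their gradients at $x$.

**Definition 2.1 (Weak slope [7]).** Let $\varphi$ be Lipschitz near $z$. Its *weak slope* $|d\varphi|(z)$ is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:B(z,\delta)\times[0,\delta]\to\mathcal X$ satisfying

$$
\|H(y,t)-y\|\le t,\qquad \varphi(H(y,t))\le\varphi(y)-\sigma t. \tag{2.1}
$$

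**Definition 2.2 (Homotopical stationarity).** Put

$$
\mathcal S_F(x):=\min\{|dF|(x),\,|d(-F)|(x)\}.
$$

A point $x$ is *homotopically stationary* (H-stationary) if $\mathcal S_F(x)=0$. We write $\operatorname{Stat}_{\rm H}(F)$ for the set of these points, and define

$$
\partial_{\rm H}F(x):=\{v\mid x\in\operatorname{Stat}_{\rm H}(F-\langle v,\cdot\rangle)\}.
$$

By its definition, the weak slope is lower semicontinuous, so $\operatorname{Stat}_{\rm H}(F)$ is closed. Also, $|dF|(x)\le\|v\|$ for every Fréchet subgradient $v$ at $x$. If $0\notin\partial_{\rm C}F(x)$, translations along a separating direction show that $\mathcal S_F(x)>0$. Hence

$$
\text{F-stationary}\Rightarrow\text{L-stationary}\Rightarrow\text{H-stationary}\Rightarrow\text{Clarke stationary}. \tag{2.2}
$$

**Definition 2.3 (Faithfulness and standard rate).** A smoothing sequence $\mathbf F$ is

(a) *faithful* if $\nabla F_n\to\nabla F$ locally uniformly on $\mathcal X\setminus\Sigma$;

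(b) *of standard rate* if, with $\mu_n:=2^{-n}$ and some $C>0$, we have $|F_n-F|\le C\mu_n$ and $\|\nabla F_n\|\le C$ on $\mathcal X$, and $\nabla F_n$ is $C/\mu_n$-Lipschitz.

Mollifications are faithful. So are sequences drawn from a smoothing function in the sense of [1, Def. 3.5], by gradient consistency and [1, Lemma 3.7].

If $\mathbf F$ is of standard rate, then $F^{\langle\mu_n\rangle}:=F_n-3C\mu_n$ satisfies the quantitative conditions (a)–(d) of [1, Def. 3.5], with $\kappa=6C$ and with the parameter restricted to the values $2^{-n}$.

## 3 Stationary points that persist under smoothing

### 3.1 Asymptotic bound for every smoothing sequence

We first show that continuity in $t$ can be dropped from Definition 2.1.

**Lemma 3.1 (Deformations at separate scales).** Let $\varphi$ be Lipschitz near $z$, and let $\sigma,\delta>0$. Suppose that for each $t\in(0,\delta]$ there is a continuous map $h_t:B(z,\delta)\to\mathcal X$ with

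$$
\|h_t(y)-y\|\le t,\qquad \varphi(h_t(y))\le\varphi(y)-\sigma t.
$$

Then $|d\varphi|(z)\ge\sigma$.

*Proof.* Let $\ell$ be a Lipschitz constant near $z$. For a large integer $j$, let $\Phi_j(y,\cdot)$ be the piecewise affine path whose value at $i/j$ is the $i$-th iterate of $h_{1/j}$ at $y$. For $y$ near $z$ and small $s\ge0$, this path is well defined and continuous in $(y,s)$, and

$$
\|\Phi_j(y,s)-y\|\le s,\qquad
\varphi(\Phi_j(y,s))\le\varphi(y)-\sigma s+\frac{\ell+\sigma}{j}.
$$

For small $t>0$, write $t^{-2}=j+\lambda$ with $j\in\mathbb N$ and $\lambda\in[0,1)$, and put

$$
H(y,t):=\Phi_{j+1}\bigl(\Phi_j(y,(1-\lambda)t),\lambda t\bigr),\qquad H(y,0):=y.
$$

Since $\Phi_j(\cdot,0)$ is the identity, the formulas match at integer values of $t^{-2}$. Together with $\|H(y,t)-y\|\le t$, this shows that $H$ is continuous. Moreover,

$$
\varphi(H(y,t))\le\varphi(y)-\sigma t+4(\ell+\sigma)t^2 .
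$$

Hence (2.1) holds for small $t$ with any rate smaller than $\sigma$. ∎

**Theorem 3.2 (Persistence of H-stationarity).** Every smoothing sequence $\mathbf F$ satisfies

$$
(\bar x\in\mathcal X)\qquad \operatorname{dist}(0,D_{\mathbf F}(\bar x))\le\mathcal S_F(\bar x).
$$

In particular, $\operatorname{Stat}_{\rm H}(F)\subset Z(\mathbf F)$.

*Proof.* Let $0<\sigma<\sigma'<\operatorname{dist}(0,D_{\mathbf F}(\bar x))$. There is $\delta>0$ such that $\|\nabla F_n\|>\sigma'$ on $\bar B(\bar x,2\delta)$ for all large $n$. Choose a smooth vector field $X_n$ with $\|X_n\|\le1$ and $\langle\nabla F_n,X_n\rangle\le-\sigma'$ on this ball.

For $t\in(0,\delta]$, its time-$t$ map $h$ satisfies, on $B(\bar x,\delta)$,

$$
\|h(y)-y\|\le t,\qquad
F(h(y))\le F(y)-\sigma't+2\max_{\bar B(\bar x,2\delta)}|F_n-F|.
$$

Taking $n$ large in dependence on $t$, we obtain $|dF|(\bar x)\ge\sigma$ from Lemma 3.1. The same argument applies to $-F$. ∎

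### 3.2 Weak slope and contractibility of sublevel sets

**Lemma 3.3 (Contractible lower link).** Let $\varphi$ be definable and Lipschitz near $z$, with $\varphi(z)=0$ and $|d\varphi|(z)>0$. Then $S(z,r)\cap\{\varphi<0\}$ is contractible for all small $r>0$.

*Proof.* Put $N:=\{\varphi<0\}$, let $\ell>0$ be a Lipschitz constant, and take $H$ and $\sigma>0$ as in (2.1). By Fact A.1(d), for small $r$ and every $r'\in(0,r)$, the inclusion

$$
N\cap B(z,r')\hookrightarrow N\cap B(z,r) \tag{3.1}
$$

is a homotopy equivalence, and both spaces are homotopy equivalent to $N\cap S(z,r)$. They are nonempty because $H(z,t)\in N$ for $t>0$.

Choose $r'$ much smaller than $r$ and $\delta$, and put $T:=2\ell r'/\sigma$. Move $y\in N\cap B(z,r')$ first along $H(y,t)$ for $0\le t\le T$, and then along $H((1-\lambda)y+\lambda z,T)$ for $0\le\lambda\le1$. Both paths stay in $N\cap B(z,r)$. Thus the homotopy equivalence (3.1) is homotopic to a constant map. ∎

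For homogeneous functions, this condition is also sufficient.

**Proposition 3.4 (Homogeneous functions).** Let $F$ be definable and positively homogeneous of degree one, with no Clarke stationary point in $\mathcal X\setminus\{0\}$. Then $|dF|(0)>0$ if and only if $\{F<0\}$ is contractible.

*Proof.* Necessity follows from Lemma 3.3. Conversely, suppose that $\{F<0\}$ is contractible. Then so is every set $\{F<c\}$: it is star-shaped for $c>0$ and homeomorphic to $\{F<0\}$ for $c<0$.

A partition of unity on the unit sphere gives a bounded smooth vector field $X$ on $\mathcal X\setminus\{0\}$ with $\langle\xi,X(y)\rangle\le-1$ for all $\xi\in\partial_{\rm C}F(y)$. Its time-$3$ map $h$ is defined outside the interior of a large cube, and satisfies $F\circ h\le F-3$ there.

Triangulate the cube so that $F$ varies by at most $1$ on each simplex. Extend $h$ from the boundary, skeleton by skeleton, so that

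$$
h(\tau)\subset\{F<\max\nolimits_\tau F-2\}\qquad\text{for every simplex }\tau.
$$

This is possible because these sets are contractible and increase with $\tau$. The resulting map satisfies $F\circ h\le F-1$ and $\|h(y)-y\|\le C$ on $\mathcal X$, for some $C$. Apply Lemma 3.1 to $h_t(y):=(t/C)\,h(Cy/t)$. ∎

**Example 3.5 (Neither classical bound is exact).** Both functions below satisfy the hypotheses of Proposition 3.4.

(a) Let $F(x)=|x_1|-|x_2|$. Every limiting subgradient of $F$ or $-F$ has norm at least $1$. Nevertheless the origin is H-stationary, because $\{F<0\}$ is disconnected.

(b) Let $F(x)=\bigl||x_1|+x_2\bigr|+x_1/2$, an example going back to Warga. The origin is Clarke stationary, since $\partial_{\rm C}F(0)=[-\frac12,\frac32]\times[-1,1]$. It is not H-stationary, because each of $\{F<0\}$ and $\{F>0\}$ is a single open sector.

## 4 Removal of all other stationary points under Assumption 1.2

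The goal of this section is the following converse of Theorem 3.2.

**Theorem 4.1 (Optimal smoothing).** Let $F$ satisfy Assumptions 1.1 and 1.2, and let $d\ne5$.

(a) There is a faithful smoothing sequence $\mathbf F$ with $Z(\mathbf F)=\operatorname{Stat}_{\rm H}(F)$.

(b) For every compact set $K$ disjoint from $\operatorname{Stat}_{\rm H}(F)$, there is a faithful smoothing sequence $\mathbf F$ of standard rate with $Z(\mathbf F)\cap K=\emptyset$.

Section 4.1 removes critical points inside one ball. Section 4.2 constructs a perturbation that confines critical points to such balls. Section 4.3 combines the two with uniform bounds.

### 4.1 Removal inside one ball

The restriction on the dimension enters only through the next lemma.

**Lemma 4.2 (Filling a ball).** Let $d\neq5$, let $G$ be $C^1$ near $\bar B(z,6r)$, and put $S:=S(z,r)$. Suppose that

(i) $\nabla G\ne0$ on $\bar B(z,6r)\setminus B(z,r)$;

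(ii) if $y\in S$ and $\nabla G(y)=\lambda(y-z)$, then $\lambda G(y)>0$;

(iii) $S\cap\{G<0\}$ and $S\cap\{G>0\}$ are contractible.

Then there is $\beta\in C_c^\infty(B(z,2r))$ such that $\nabla(G+\beta)\ne0$ on $\bar B(z,6r)$.

*Proof.* We may take $z=0$ and $r=1$. It suffices to find a Lipschitz function $\widehat G$ that equals $G$ outside $B(0,3/2)$ and has no Clarke stationary point in $\bar B(0,6)$. Indeed, $\nabla(\widehat G*\rho_\varepsilon)$ is then bounded away from zero on this ball, uniformly for small $\varepsilon$, so $\beta:=(\widehat G-G)*\rho_\varepsilon$ works.

By (ii), zero is a regular value of $u:=G|_S$. The hypotheses therefore persist under $C^1$-small changes, and we may assume that $G$ is $C^\infty$ near $S$. Define

$$
\widetilde u(y):=\|y\|\,u(y/\|y\|),\qquad \widetilde u(0):=0 .
$$

At $y\neq0$, with $e:=y/\|y\|$, its gradient is $\nabla_Su(e)+u(e)e\neq0$.

Replace $G$ by $\widetilde u$ on the unit ball. At $e\in S$, the gradients of the two pieces have the same tangential part. If this part vanishes, their radial parts have the same strict sign by (ii). Hence the origin is the only possible Clarke stationary point. It remains to remove it.

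*Case $d=1$.* By (iii), the two slopes of $\widetilde u$ have the same strict sign, so nothing more is needed.

*Case $2\le d\le4$.* By (iii) and Fact A.4(a), the set $\{u\le0\}$ is the image of the hemisphere $\{e\in S\mid e_1\le0\}$ under a diffeomorphism isotopic to the identity. Compose $u$ with this isotopy, and then interpolate linearly to the coordinate function $e\mapsto e_1$. After reparametrization we obtain a smooth path $(u_s)_{s\in[0,1]}$ from $u$ to that coordinate function, along which zero is always a regular value. In particular, $|u_s|+\|\nabla_Su_s\|$ has a positive lower bound.

Choose a smooth function $s:(0,1]\to[0,1]$ that equals $0$ near $1$ and $1$ near $0$, with $\sup_t|ts'(t)|$ sufficiently small. On the unit ball, put

$$
\widehat G(te):=t\,u_{s(t)}(e)\qquad(0<t\le1,\ e\in S),\qquad \widehat G(0):=0 .
$$

This function is linear near the origin. Its gradient $\nabla_Su_s+(u_s+ts'\partial_su_s)e$ never vanishes.

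*Case $d\ge6$.* Choose $a>0$ such that $[-a,a]$ consists of regular values of $u$, and put

$$
W:=\bar B(0,1)\cap\{|\widetilde u|\le a\},\qquad
W_\pm:=W\cap\{\widetilde u=\pm a\},\qquad V:=W\cap S. \tag{4.1}
$$

Then $W$ is a compact manifold with corners, with faces $W_-$, $V$ and $W_+$. The flow of $\nabla_Su/\|\nabla_Su\|^2$ identifies $V$ with $\partial W_-\times[-a,a]$, with $u$ as the second coordinate.

The set $W$ is star-shaped. Radial projection identifies $W_\pm$ with $\{\pm u\ge a\}$, which is contractible by (iii). Fact A.4(b) therefore extends the product structure from $V$ to $W$. Its second coordinate $\tau:W\to[-a,a]$ has no critical point and equals $\widetilde u$ on $\partial W$.

Obtain $\widehat G$ by replacing $\widetilde u$ with $\tau$ on $W$. Along $W_\pm\setminus V$, the gradients of $\tau$ and $\widetilde u$ are positive multiples of each other. Along $V$, including its boundary, the gradients of all adjacent pieces have the same nonzero tangential part $\nabla_Su$. Thus $\widehat G$ has no Clarke stationary point. ∎

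### 4.2 Blow-up limits and a periodic perturbation

Put $Q:=[-6,6]^d$. For $x\in\mathcal X$ and $\mu\in(0,1]$, define

$$
R_{x,\mu}(y):=\frac{F(x+\mu y)-F(x)}{\mu},\qquad
\mathcal G_{x,\mu}:=\{(y,R_{x,\mu}(y),\xi)\mid y\in Q,\ \xi\in\partial_{\rm C}R_{x,\mu}(y)\}.
$$

The sets $\mathcal G_{x,\mu}$ are compact and uniformly bounded. Every Hausdorff limit of a sequence of them has the form

$$
\{(y,f(y),\xi)\mid y\in Q,\ \xi\in\Gamma_0(y)\},
$$

where $f$ is the uniform limit of the corresponding functions $R_{x,\mu}$. With $\Gamma(y):=\operatorname{conv}\Gamma_0(y)$, we call $(f,\Gamma)$ a *limit pair*. The graph of $\Gamma$ is compact. By Fact A.2 and Carathéodory's theorem, the limit pairs form a definable family.

**Lemma 4.3 (Chain rule and dimension; cf. [11]).** Let $(f,\Gamma)$ be a limit pair.

(a) For every definable curve $y(\cdot)$ in $Q$ and all but finitely many $t$, we have $(f\circ y)'(t)=\langle\xi,y'(t)\rangle$ for all $\xi\in\Gamma(y(t))$.

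(b) The graph of $\Gamma$ has dimension at most $d$.

*Proof.* (a) It suffices to treat $\Gamma_0$. If the assertion fails, Fact A.1 gives an interval $[a,b]$ with $a<b$ and a definable selection $\xi(t)\in\Gamma_0(y(t))$ such that $y$, $\xi$ and $s:=f\circ y$ are $C^1$ on $[a,b]$, and $s'-\langle\xi,y'\rangle$ never vanishes there.

Let $\mathcal G_{x_k,\mu_k}$ be a sequence defining the limit pair. Choose a point $(y_k,s_k,\xi_k)(t)$ of $\mathcal G_{x_k,\mu_k}$ nearest to $(y,s,\xi)(t)$, definably in $(t,x_k,\mu_k)$. These curves converge uniformly to $(y,s,\xi)$.

After deleting a number of points that is bounded in $k$, their coordinates are $C^1$ and monotone on each remaining interval. Hence $\int_a^b\|y_k'\|\,dt$ is bounded in $k$, and the total size of the jumps tends to zero. Fact A.3 gives $s_k'=\langle\xi_k,y_k'\rangle$ almost everywhere. Therefore

$$
\begin{aligned}
s(b)-s(a)&=\int_a^b\langle\xi_k,y_k'\rangle\,dt+o(1)\\
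&=\int_a^b\langle\xi,y_k'\rangle\,dt+o(1)
=\int_a^b\langle\xi,y'\rangle\,dt+o(1),
\end{aligned}
$$

where the last equality follows by integration by parts on each piece. This contradicts the choice of $[a,b]$.

(b) Otherwise, there is a $C^1$ cell $M\subset Q$ of some dimension $k\ge1$ over which every fiber $\Gamma(y)$ has dimension greater than $d-k$. We can then choose definably $\xi(y),\zeta(y)\in\Gamma(y)$ such that $\xi(y)-\zeta(y)$ is not normal to $M$. These selections are continuous on an open part of $M$. Take a short definable $C^1$ arc in that part, starting in the direction of the tangential component of $\xi-\zeta$. Along this arc, $\langle\xi-\zeta,y'\rangle\neq0$, which contradicts (a). ∎

A generic linear term isolates the stationary points of one limit pair. The next lemma does this for all limit pairs at once.

**Lemma 4.4 (Universal periodic perturbation).** There is a $\mathbb Z^d$-periodic $C^2$ function $\omega$, semialgebraic on $Q$ and with $\|\nabla\omega\|\le1$, such that

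$$
\{y\in Q\mid0\in\Gamma(y)+\theta\nabla\omega(y)\}
$$

is finite for every limit pair $(f,\Gamma)$ and every $\theta>0$.

*Proof.* The sets $\{(y,-\xi/\theta)\mid\xi\in\Gamma(y)\}$ form a definable family $(E_p)_{p\in P}$. Each has dimension at most $d$ by Lemma 4.3(b). Put $m:=\dim P+1$.

Take a $1$-periodic $C^2$ spline parametrization of a simple closed plane curve with nonzero velocity. Its $d$-fold product $\iota$ embeds $\mathbb R^d/\mathbb Z^d$ in $\mathbb R^{2d}$. Let $\Omega$ be the finite-dimensional space of functions $q\circ\iota$, where $q$ is a polynomial of degree at most $2m-1$.

If $y_1,\dots,y_m$ are distinct modulo $\mathbb Z^d$, the linear map

$$
\Omega\ni\omega\mapsto(\nabla\omega(y_1),\dots,\nabla\omega(y_m))\in\mathbb R^{md} \tag{4.2}
$$

is onto. To see this, use the polynomials $q(w)=\langle v,w-\iota(y_j)\rangle\prod_{i\ne j}\|w-\iota(y_i)\|^2$.

Let $I$ be the definable set of all $(\omega,p,y_1,\xi_1,\dots,y_m,\xi_m)$ such that the $y_j$ are distinct modulo $\mathbb Z^d$, $(y_j,\xi_j)\in E_p$, and $\nabla\omega(y_j)=\xi_j$ for all $j$. By the surjectivity of (4.2),

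$$
\dim I\le(\dim P+md)+(\dim\Omega-md)=\dim\Omega+m-1 .
$$

Hence the set of $\omega$ over which the fiber of $I$ has dimension at least $m$ has empty interior in $\Omega$. Choose $\omega$ outside this set, with $\|\nabla\omega\|\le1$.

If $\{y\mid(y,\nabla\omega(y))\in E_p\}$ were infinite for some $p$, it would contain an arc. The $m$-tuples of distinct points on a short subarc would give a fiber of dimension at least $m$, a contradiction. ∎

### 4.3 Uniform removal and proof of Theorem 4.1

Put $U:=\mathcal X\setminus\operatorname{Stat}_{\rm H}(F)$. If $U$ is empty, mollification proves the theorem, so assume otherwise. Since $\mathcal S_F$ is lower semicontinuous, we can fix a smooth function $\theta$ on $U$ with

$$
0<3\theta(x)<\mathcal S_F(x). \tag{4.3}
$$

Fix $\omega$ from Lemma 4.4. Let $\operatorname{Tan}(\bar x)$ be the set of uniform limits on $Q$ of functions $R_{x_k,\mu_k}$ with $x_k\to\bar x$ and $\mu_k\to0$.

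For $G\in C^1([-5,5]^d)$ and $y\in[0,1]^d$, a *patch for $G$ at $y$* is a triple $(z,r,\beta)$ such that

$$
y\in B(z,r),\quad r\le1,\quad \beta\in C_c^\infty(B(z,r)),\quad
\nabla(G+\beta)\ne0\ \text{ on }\bar B(z,3r).
$$

We state the key claim, deduce the theorem from it, and then prove the claim.

**Claim 4.5.** For every compact $K\subset U$ there is $\varepsilon_K\in(0,1]$ with the following property. If $\bar x\in K$, $f\in\operatorname{Tan}(\bar x)$ and $0<\varepsilon\le\varepsilon_K$, then $f*\rho_\varepsilon+\theta(\bar x)\omega$ has a patch at every $y\in[0,1]^d$.

*Proof of Theorem 4.1.*

**Step 1: finite lists of patches.** Exhaust $U$ by nonempty compact sets $K_i\subset\operatorname{int}K_{i+1}$, and put $i(x):=\min\{i\mid x\in K_i\}$. Choose a smooth function $\varepsilon$ on $U$ with $0<\varepsilon(x)\le\varepsilon_{K_{i(x)}}$.

By the Arzelà–Ascoli theorem and a diagonal argument, the pairs $(\bar x,f)$ with $\bar x\in K_i$ and $f\in\operatorname{Tan}(\bar x)$ form a compact set. Hence

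$$
\mathcal H_i:=\{f*\rho_{\varepsilon(\bar x)}+\theta(\bar x)\omega\mid\bar x\in K_i,\ f\in\operatorname{Tan}(\bar x)\}
$$

is compact in $C^1([-5,5]^d)$.

Every $(G,y)\in\mathcal H_i\times[0,1]^d$ has a patch by Claim 4.5, and this patch works for all nearby pairs with a common gradient bound. Thus there are a finite list $\mathcal P_i$ and a constant $c_i>0$ such that each such $(G,y)$ has a patch $(z,r,\beta)\in\mathcal P_i$ with

$$
\|\nabla(G+\beta)\|\ge2c_i\quad\text{on }\bar B(z,3r). \tag{4.4}
$$

We may assume $c_{i+1}\le c_i\le\min_{K_i}\theta$.

**Step 2: a preliminary smoothing.** Fix $j\in\mathbb N$. In Steps 2 and 3, $\mu$ is sufficiently small in dependence on $j$.

Choose $\widetilde\theta\in C_c^\infty(\mathcal X)$ and a smooth function $\widetilde\varepsilon:\mathcal X\to(0,1]$, constant outside a compact set, that agree with $\theta$ and $\varepsilon$ on $K_{j+1}$. Let $\delta_\mu\ge\sqrt\mu$ tend to zero so slowly that

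$$
\sup\bigl\{\|\nabla F(x')-\nabla F(x)\|\ \big|\ x\in K_j,\ \operatorname{dist}(x,\Sigma)\ge\delta_\mu,\ \|x'-x\|\le\mu\bigr\}\to0. \tag{4.5}
$$

This is possible because $\nabla F$ is uniformly continuous on compact subsets of $\mathcal X\setminus\Sigma$.

Let $\chi_\mu:\mathcal X\to[0,1]$ be smooth, equal to $1$ within distance $2\delta_\mu$ of $\Sigma$, and equal to $0$ beyond distance $4\delta_\mu$. Choose it with $k$-th derivatives of order $O(\delta_\mu^{-k})$ for $k=1,2$. Define

$$
g_\mu(x):=(F*\rho_{\mu\widetilde\varepsilon(x)})(x)+\mu\,\chi_\mu(x)\,\widetilde\theta(x)\,\omega(x/\mu).
$$

The function $(x,t)\mapsto(F*\rho_t)(x)$ has bounded first derivatives and second derivatives of order $O(1/t)$. Consequently, uniformly on $\mathcal X$,

$$
|g_\mu-F|=O(\mu),\qquad\|\nabla g_\mu\|=O(1),\qquad\|\nabla^2g_\mu\|=O(1/\mu), \tag{4.6}
$$

and

$$
\nabla g_\mu(x)=(\nabla F*\rho_{\mu\widetilde\varepsilon(x)})(x)+\chi_\mu(x)\widetilde\theta(x)\nabla\omega(x/\mu)+O(\sqrt\mu). \tag{4.7}
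$$

Put $T_\mu:=\{x\in K_j\mid\operatorname{dist}(x,\Sigma)\le\delta_\mu\}$. Since $\|\nabla F\|\ge\mathcal S_F$ outside $\Sigma$, the relations (4.3), (4.5) and (4.7) give

$$
(x\in K_j\setminus T_\mu)\qquad\|\nabla g_\mu(x)\|\ge\theta(x). \tag{4.8}
$$

**Step 3: insertion of patches.** For $x\in T_\mu$, write $x=b+\mu y$ with $b\in\mu\mathbb Z^d$ and $y\in[0,1)^d$. We claim that there is $G\in\mathcal H_{i(x)}$ with

$$
(w\in[-5,5]^d)\qquad\|\nabla g_\mu(b+\mu w)-\nabla G(w)\|\le c_{i(x)}. \tag{4.9}
$$

Otherwise, take counterexamples with $\mu_k\to0$. After passing to a subsequence, $i(x_k)=i$ is constant, $x_k\to\bar x\in K_i$, and $R_{b_k,\mu_k}\to f\in\operatorname{Tan}(\bar x)$. For large $k$, we have $\chi_{\mu_k}=1$ on $b_k+\mu_kQ$. By (4.7) and the periodicity of $\omega$, the functions $\nabla g_{\mu_k}(b_k+\mu_k\,\cdot)$ converge uniformly on $[-5,5]^d$ to the gradient of $f*\rho_{\varepsilon(\bar x)}+\theta(\bar x)\omega\in\mathcal H_i$. This contradiction proves (4.9).

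For each $x\in T_\mu$, take such a $G$ and a patch $(z,r,\beta)\in\mathcal P_{i(x)}$ at $y$ that satisfies (4.4). Put

$$
B_x:=B(b+\mu z,\mu r),\qquad\beta_x:=\mu\,\beta\bigl((\cdot-b)/\mu\bigr).
$$

Then $x\in B_x$, the function $\beta_x$ is supported in $B_x$, and

$$
\|\nabla(g_\mu+\beta_x)\|\ge c_{i(x)}\quad\text{on }3B_x, \tag{4.10}
$$

where $3B_x$ is the concentric ball of triple radius.

By compactness and the finite Vitali covering lemma, there is a finite set $Y\subset T_\mu$ such that the balls $B_x$ $(x\in Y)$ are disjoint and their triples cover $T_\mu$. Define

$$
F_{j,\mu}:=g_\mu+\sum_{x\in Y}\beta_x .
$$

The added functions have disjoint supports and come from the finite list $\mathcal P_1\cup\dots\cup\mathcal P_j$. Hence (4.6) also holds for $F_{j,\mu}$.

On any compact subset of $\mathcal X\setminus\Sigma$, the cutoff $\chi_\mu$ and all $\beta_x$ vanish for small $\mu$. By (4.7), $\nabla F_{j,\mu}\to\nabla F$ uniformly there.

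We now show that

$$
(i\le j,\ w\in K_i)\qquad\|\nabla F_{j,\mu}(w)\|\ge c_{i+1}. \tag{4.11}
$$

Suppose that, for some $x\in Y$, either $w\in B_x$, or $w$ lies in $3B_x$ and in none of the selected balls. Then $\nabla F_{j,\mu}(w)=\nabla(g_\mu+\beta_x)(w)$. Moreover, $\|x-w\|\le4\mu$, so $x\in K_{i+1}$, and (4.10) gives (4.11). In the remaining case, $w$ lies in none of the tripled balls. Then $w\notin T_\mu$, and (4.8) gives (4.11).

**Step 4: conclusion.** For (b), choose $j$ with $K\subset\operatorname{int}K_j$. Put $F_n:=F_{j,2^{-n}}$ for large $n$, and use mollifications for the finitely many other indices. This sequence is faithful and of standard rate, and (4.11) gives $Z(\mathbf F)\cap K=\emptyset$.

For (a), put $F_j:=F_{j,\mu_j}$. Here $\mu_j$ is so small that (4.11) holds, that $|F_j-F|\le1/j$, and that $\|\nabla F_j-\nabla F\|\le1/j$ on

$$
\{x\mid\|x\|\le j,\ \operatorname{dist}(x,\Sigma)\ge1/j\}.
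$$

This sequence is faithful. The constants in (4.11) do not depend on $j$, so $Z(\mathbf F)\cap U=\emptyset$. Theorem 3.2 now yields $Z(\mathbf F)=\operatorname{Stat}_{\rm H}(F)$. ∎

*Proof of Claim 4.5.* Suppose that the claim is false. Then there are $\bar x_k\in K$, $f_k\in\operatorname{Tan}(\bar x_k)$, $\varepsilon_k\to0$ and $y_k\in[0,1]^d$ such that

$$
G_k:=f_k*\rho_{\varepsilon_k}+\theta(\bar x_k)\omega
$$

has no patch at $y_k$. Choose $R_k:=R_{x_k,\mu_k}$ with

$$
\|x_k-\bar x_k\|+\mu_k\le1/k,\qquad\max_Q|R_k-f_k|\le\varepsilon_k/k .
$$

After passing to a subsequence, $\bar x_k\to\bar x\in K$ and $y_k\to z$, and the sets $\mathcal G_{x_k,\mu_k}$ converge and define a limit pair $(f,\Gamma)$. With $\bar\theta:=\theta(\bar x)$, put

$$
\varphi:=f+\bar\theta\omega,\qquad\Lambda:=\Gamma+\bar\theta\nabla\omega .
$$

Subtract one constant from $\varphi$ and all $G_k$ so that $\varphi(z)=0$. Then $G_k\to\varphi$ uniformly on $[-5,5]^d$, the gradients $\nabla G_k$ are uniformly bounded, and

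$$
w_k\to w\quad\Longrightarrow\quad\operatorname*{Lim\,sup}_{k\to\infty}\nabla G_k(w_k)\subset\Lambda(w). \tag{4.12}
$$

Indeed, $\nabla(f_k*\rho_{\varepsilon_k})$ and $\nabla(R_k*\rho_{\varepsilon_k})$ differ by $O(1/k)$. At $w_k$, the latter is an average of gradients of $R_k$ over $\bar B(w_k,\varepsilon_k)$. These gradients eventually lie in any given convex neighborhood of $\Gamma(w)$.

We verify the hypotheses of Lemma 4.2 for $G_k$ on a small sphere centered at $z$.

*Weak slopes of $\pm\varphi$.* By (4.3), $F$ has a deformation $H$ near $\bar x$ with rate $3\bar\theta$. Fix $t\in(0,1]$. For large $k$, the map

$$
h(y):=\frac{H(x_k+\mu_ky,\mu_kt)-x_k}{\mu_k}
$$

is defined on $B(z,1)$ and satisfies $\|h(y)-y\|\le t$ and $R_k\circ h\le R_k-3\bar\theta t$. Since $R_k\to f$ uniformly and $\|\nabla\omega\|\le1$, a sufficiently large $k$ gives $\varphi\circ h\le\varphi-\bar\theta t$.

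Lemma 3.1 yields $|d\varphi|(z)>0$, and in the same way $|d(-\varphi)|(z)>0$. By Lemma 3.3, both sets $S(z,r)\cap\{\pm\varphi<0\}$ are contractible for small $r$.

*Radial elements of $\Lambda$.* By Lemma 4.4, $0\notin\Lambda(y)$ for all $y\ne z$ near $z$. We show that, for all such $y$ sufficiently near $z$,

$$
\lambda(y-z)\in\Lambda(y)\quad\Longrightarrow\quad\lambda\varphi(y)>0. \tag{4.13}
$$

Otherwise, curve selection gives definable functions $y(t)\to z$ and $\lambda(t)$, as $t\searrow0$, that violate (4.13). For small $t$, the function $\lambda(t)$ is nonzero with constant sign, and $\|y(t)-z\|$ has positive derivative. By Lemma 4.3(a),

$$
(\varphi\circ y)'(t)=\frac{\lambda(t)}2\,\frac{d}{dt}\|y(t)-z\|^2 .
$$

Since $\varphi(z)=0$, the value $\varphi(y(t))$ has the sign of $\lambda(t)$, a contradiction.

*Passage to $G_k$.* Fix $r<1/6$ so small that the preceding conclusions hold for all radii up to $6r$, and put $S:=S(z,r)$. By compactness, (4.12) and (4.13) imply conditions (i) and (ii) of Lemma 4.2 for all large $k$. They also give $a>0$ such that $G_k|_S$ has no critical value in $[-a,a]$ for large $k$.

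Once $|G_k-\varphi|<a$ on $S$, we have

$$
S\cap\{G_k<-a\}\ \subset\ S\cap\{\varphi<0\}\ \subset\ S\cap\{G_k<a\}.
$$

The composite inclusion is a homotopy equivalence, and it factors through a contractible space. Hence the outer two spaces are contractible. So is $S\cap\{G_k<0\}$, which is homotopy equivalent to them. The same argument applies to $-G_k$, which proves (iii).

Lemma 4.2 now gives a patch $(z,2r,\beta)$ for $G_k$ at $y_k$ when $k$ is large. This contradiction proves the claim. ∎

## 5 Applications and sharpness

### 5.1 Stationarity characterization without lower regularity

**Corollary 5.1 (Exact reach of smoothing-based measures).** Let $F$ satisfy Assumptions 1.1 and 1.2, and let $d\ne5$.

(a) For every $\bar x\in\mathcal X$,

$$
\bigcap_{\mathbf F}D_{\mathbf F}(\bar x)=\partial_{\rm H}F(\bar x).
$$

The intersection may be taken over all smoothing sequences, or only over the faithful ones of standard rate.

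(b) There is a smoothing sequence for which $Z(\mathbf F)$ is exactly the set of F-stationary points if and only if every H-stationary point is F-stationary. The same holds with L-stationarity in place of F-stationarity.

*Proof.* For (a), apply Theorems 3.2 and 4.1(b) to $F-\langle v,\cdot\rangle$, with $K=\{\bar x\}$. Part (b) follows from Theorem 3.2, Theorem 4.1(a) and (2.2). ∎

**Remark 5.2 (Meaning for algorithms).** Suppose also that $F$ is bounded below. Each $F_n$ constructed for Theorem 4.1(a) is then bounded below and has a Lipschitz gradient. Gradient descent on $F_n$ therefore finds $x_n$ with $\|\nabla F_n(x_n)\|\le1/n$ in finitely many steps. Every cluster point of $(x_n)$ is H-stationary. By Theorem 3.2, no choice of smoothing lets the vanishing of the gradients alone certify more.

### 5.2 Undecidability

Let $P$ be a nonempty finite simplicial complex with $n$ vertices, and let $d:=\max\{n,\dim P+4,6\}$. Realize $P$ as a subcomplex of the boundary of the cross-polytope in $\mathbb R^d$. Let $T$ be the barycentric subdivision of this boundary, in which the subdivision of $P$ is a full subcomplex.

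Define $F_P$ to be linear on the cone over each simplex of $T$, with value $-1$ at the vertices in $P$ and $+1$ at the other vertices. This function is piecewise linear with rational coefficients.

If $x\ne0$, choose a vertex that generates a ray of the smallest cone containing $x$. All linear pieces adjacent to $x$ take the same value $\pm1$ on that vertex. Hence $x$ is not Clarke stationary.

Each simplex of $T$ is the join of its negative face and its positive face. Retracting along these joins gives homotopy equivalences

$$
\{F_P<0\}\simeq P,\qquad\{F_P>0\}\simeq|T|\setminus P .
$$

The last space is simply connected by general position. If $P$ is acyclic, it is also acyclic by Alexander duality, and hence contractible. Proposition 3.4 therefore gives

$$
0\notin\operatorname{Stat}_{\rm H}(F_P)\quad\Longleftrightarrow\quad P\text{ is contractible}. \tag{5.1}
$$

**Corollary 5.3 (Removability is undecidable).** No algorithm decides, given $d$ and a piecewise linear function on $\mathbb R^d$ with rational coefficients, whether the function has a smoothing sequence with $0\notin Z(\mathbf F)$.

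*Proof.* By Theorems 3.2 and 4.1 and by (5.1), such an algorithm would decide the contractibility of finite simplicial complexes. This contradicts Fact A.6. ∎

**Remark 5.4 (Homology and one-sided slopes do not suffice).** Let $P$ be acyclic but not simply connected, for example a triangulated Poincaré sphere with one open $3$-simplex deleted. Both $\{F_P<0\}$ and $\{F_P>0\}$ then have the homology of a point, and $|d(-F_P)|(0)>0$. Nevertheless, the origin belongs to $Z(\mathbf F)$ for every smoothing sequence of $F_P$ or of $-F_P$.

### 5.3 The exceptional dimension

**Theorem 5.5 (Failure for $d=5$).** There is a Lipschitz semialgebraic function $F:\mathbb R^5\to\mathbb R$ with $\operatorname{Stat}_{\rm H}(F)=\emptyset$ and the following property. For every faithful smoothing sequence and every $r>0$, the function $F_n$ has a critical point in $B(0,r)$ for all large $n$.

*Proof.* Take the decomposition $S^4=A_-\cup A_+$ of Fact A.5. Approximate a smooth defining function by a polynomial in the $C^1$ norm. This changes the decomposition only by an isotopy. We may thus assume that $A_\pm=\{\pm u\ge0\}$, where $u$ is the restriction of a polynomial to $S^4$ and has zero as a regular value.

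Put $F(x):=\|x\|u(x/\|x\|)$ and $F(0):=0$. This function is Lipschitz and semialgebraic. Away from the origin, it is smooth with nonzero gradient. Since both $A_\pm$ are contractible, Proposition 3.4 gives $\operatorname{Stat}_{\rm H}(F)=\emptyset$.

Choose $a>0$ such that $[-a,a]$ consists of regular values of $u$, and define $W$, $W_\pm$ and $V$ by (4.1). Suppose that infinitely many members of a faithful smoothing sequence have no critical point in $B(0,r)$. After decreasing $r$, we have $r<1$ and $|F|<a/2$ on $B(0,r)$.

Let $\chi\in C_c^\infty(B(0,r))$ equal $1$ near the origin. By faithfulness, for one of these indices $n$ that is sufficiently large, the function

$$
\tau:=F+\chi\,(F_n-F)
$$

has no critical point and satisfies $|\tau|<a$ on $B(0,r)$. A $C^1$-small change inside $B(0,r)$ makes $\tau$ smooth and preserves these properties.

Choose a smooth vector field $X$ on $W$ with $\langle\nabla\tau,X\rangle=1$ that equals $\nabla_Su/\|\nabla_Su\|^2$ on $V$. Its flow gives a diffeomorphism $W_-\to W_+$. By radial projection, this is a diffeomorphism $\{u\le-a\}\to\{u\ge a\}$ that moves boundary points along the gradient lines of $u$.

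Using these lines as collars, we obtain a diffeomorphism $A_-\to A_+$ that is the identity on the common boundary. This contradicts Fact A.5. ∎

The obstruction disappears when one adds a sixth variable on which $F$ does not depend. Both weak slopes remain positive, and Theorem 4.1 applies.

## 6 Concluding remarks

For definable Lipschitz functions in every dimension other than five, homotopical stationarity is the best guarantee obtainable from vanishing smoothed gradients. This identifies what replaces the Fréchet stationarity of [1] when lower regularity is dropped.

Theorem 4.1 is an existence result. Its constants come from compactness, and it provides no efficient construction. It produces sequences rather than families that vary continuously with $\mu$, and the standard rate is obtained for one compact set $K$ at a time.

Three questions remain open here: whether definability can be removed, whether the obstruction in Theorem 5.5 persists for smoothings that are not faithful, and what the optimal guarantee is when a nonsmooth term $\phi$ is handled through its proximity operator.

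## Appendix A Basic facts on o-minimal geometry and differential topology

**Fact A.1 (Definable sets [14]).**

(a) A definable set has a finite partition into $C^1$ cells, on which finitely many given definable maps are $C^1$. In a definable family of functions of one variable, each member is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

(b) A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.

(c) If all fibers of a definable surjection $A\to B$ have dimension $k$, then $\dim A=\dim B+k$. For any definable map, the set of points with a given fiber dimension is definable.

(d) Let $A$ be closed and definable, and let $z\in A$. For small $r$, a homeomorphism of $\bar B(z,r)$ preserving the distance to $z$ carries $A\cap\bar B(z,r)$ onto the cone with vertex $z$ over $A\cap S(z,r)$.

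**Fact A.2 (Hausdorff limits [15]).** The Hausdorff limits of sequences in a uniformly bounded definable family of nonempty compact sets form a definable family.

**Fact A.3 (Chain rule [16; 17, Thm. 5.8]).** Let $f$ be definable and locally Lipschitz, and let $y(\cdot)$ be absolutely continuous. Then $\partial_{\rm C}f$ has a definable graph. For almost every $t$, we have $(f\circ y)'(t)=\langle\xi,y'(t)\rangle$ for all $\xi\in\partial_{\rm C}f(y(t))$.

**Fact A.4 (Balls and h-cobordisms).**

(a) For $1\le k\le3$, every compact contractible smooth $k$-dimensional submanifold of $S^k$ is ambiently isotopic to a hemisphere. This follows from the classification of curves and surfaces, Alexander's theorem on smooth spheres in $S^3$ [18, Thm. 1.1], and the disc theorem [19, Ch. 2].

(b) (Relative h-cobordism theorem [20; 19, Ch. 5].) Let $W$ be a compact simply connected smooth manifold with corners, of dimension at least six, with faces $W_-$, $V$ and $W_+$. Suppose that $W_-$ and $W_+$ are disjoint and that both inclusions $W_\pm\subset W$ are homotopy equivalences. Suppose also that $V$ is identified with $\partial W_-\times[-a,a]$, with $\partial W_\pm$ at height $\pm a$. Then this identification extends to a diffeomorphism $W\cong W_-\times[-a,a]$ that takes $W_\pm$ to height $\pm a$.

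**Fact A.5 (Corks).** The sphere $S^4$ is the union of two compact contractible smooth submanifolds $A_\pm$, meeting in their common boundary, such that no diffeomorphism $A_-\to A_+$ is the identity on that boundary.

Indeed, Donaldson [21] found h-cobordant simply connected closed $4$-manifolds that are not diffeomorphic. By the theorem of Curtis, Freedman, Hsiang and Stong, and of Matveyev, such an h-cobordism is a product outside a contractible sub-h-cobordism. The latter can be chosen diffeomorphic to the $5$-ball [22, Theorem and Addendum (B)]. Its boundary gives the stated decomposition.

**Fact A.6 (Undecidability of contractibility).** No algorithm decides whether a finite simplicial complex is contractible. This is a consequence of Novikov's work on sphere recognition; see [23, Appendix].
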